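\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite,hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Low-Rank Toeplitz Estimation for Independent Non-Gaussian Sources
via Higher-Order Random Rulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse rulers estimate a rank-$k$ circulant covariance matrix from about $\sqrt k$ entries of each sample. We determine the cost of reading fewer entries when the samples come from i.i.d.\ sources of known law, with unknown gains and frequencies, in white Gaussian noise at a fixed signal-to-noise ratio.

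Suppose the source law has a nonzero cumulant of order $r\ge3$. For every $m$ between $\tilde O(k^{1/r})$ and $\sqrt k$, we reach relative error $\epsilon$ by reading the same $m$ entries of $\tilde O((k/\epsilon m)^r)$ samples. We prove a matching lower bound for small $\epsilon$ whenever $m$ is a logarithmic factor below $k^{1/r'}$, where $r'$ is the preceding order with a nonzero cumulant. The lower bound holds for every fixed linear sketch. Thus the optimal trade-off is a staircase with polynomial jumps, and among sub-Gaussian source laws only Gaussian ones face a $\sqrt k$ barrier.

For rotation-invariant sources and constant accuracy, the upper bound extends to off-grid frequencies, for $m\le k^{2/r}$, if the powers are equal and known or the frequencies are $C/d$ apart in dimension $d$. With no assumption on powers or gaps, we show that the barrier returns for every source law.
\end{abstract}

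\section{Introduction}

We consider estimating a $d\times d$ Toeplitz covariance matrix from independent samples of which only a few coordinates can be observed. We use the source model of array processing and harmonic retrieval. Write $e(u)=e^{2\pi\sqrt{-1}\,u}$ and $v(f)=(e(fj))_{j=0}^{d-1}$. A sample is
\begin{equation}\label{eq:model}
x=\sum_\ell c_\ell\, s_\ell\, v(f_\ell)+z\in\C^d .
\end{equation}
The frequencies $f_\ell\in[0,1)$ and gains $c_\ell\in\C$ are fixed and unknown. The \emph{sources} $s_\ell$ are independent copies of a complex random variable $s$ with $\E s=0$, $\E|s|^2=1$ and all moments finite. The law of $s$ is known. The noise $z$ is an independent circular Gaussian vector with covariance $\sigma^2I$. Sources and noise are redrawn for each sample. For example, $s$ is uniform on the unit circle for sinusoids with random phases, and uniform on a constellation for a multicarrier transmission.

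The covariance of $x$ is $\Sigma=T+\sigma^2I$, where
\[
T=\sum_\ell p_\ell\, v(f_\ell)v(f_\ell)^*,\qquad p_\ell=|c_\ell|^2 .
\]
Our target is the Toeplitz matrix $T$, whose diagonal entry is $t_0=\sum_\ell p_\ell$. We call an instance \emph{circulant} if the $f_\ell$ are distinct multiples of $1/d$. Following \cite{elmm,llmm}, we count two resources.

\paragraph{Entry Sample Complexity.} This is the number $m$ of observed coordinates, or sensors. They may be chosen at random in advance, but they are the same for every sample.

\paragraph{Vector Sample Complexity.} This is the number $n$ of samples, or snapshots.

\medskip
We ask how small $m$ can be when $T$ has rank about $k$, and how large $n$ must then be.

\subsection{Second-Order Rulers}

A pair of observed coordinates reveals the covariance at the distance between them. Qiao and Pal \cite{qp} used this to estimate nearly rank-$k$ Toeplitz matrices with $m=O(\sqrt k)$, assuming frequency gaps of order $1/k$. Lawrence, Li, Musco and Musco \cite{llmm}, whose paper is our starting point, introduced random ultra-sparse rulers. They state the bounds $m=\tilde O(\sqrt k)$ and $n=\tilde O(k/\epsilon^2)$ for any sub-Gaussian distribution with circulant covariance. For Gaussian samples, \cite{elmm,ms} treat arbitrary frequencies with $m$ and $n$ polynomial in $k$. A non-asymptotic analysis of second-order sparse arrays is given in \cite{shrp}.

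None of these methods goes below $\sqrt k$ entries, since $m$ coordinates have only $m^2$ correlations.

\subsection{Higher-Order Statistics}

It is classical that cumulants of non-Gaussian sources enlarge an array \cite{dm,cafc}. Pal and Vaidyanathan \cite{pv} construct $m$ sensors whose cumulants of order $2q$ imitate a uniform array with on the order of $m^{2q}$ elements. These results count the sources that can be identified from exact cumulants. They do not determine the number of samples needed, or whether another statistic could do better. Polynomial sample bounds are known for underdetermined independent component analysis under conditioning assumptions \cite{gvx}.

Two neighboring problems have sharp answers. If a new Gaussian measurement matrix is drawn for each sample, support recovery takes about $(k/m)^2$ samples \cite{rmt}. In multireference alignment, the first moment order that determines the signal fixes the sample complexity as the noise level tends to infinity \cite{pwbrs}. We know of no matching upper and lower bounds for a fixed array with $m\ll\sqrt k$.

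\subsection{Our Contributions}

Let $\kappa_{r,a}$ be the joint cumulant of $a$ copies of $s$ and $r-a$ copies of $\bar s$. Call $r$ \emph{active} if $\kappa_{r,a}\ne0$ for some $a$. Equivalently, $s$ has a nonzero cumulant of order $r$ as a vector in $\R^2$. The order $2$ is always active. By Marcinkiewicz's theorem \cite{mar}, a sub-Gaussian law that is not Gaussian on $\R^2$ has infinitely many active orders.

Unless stated otherwise, constants may depend on $r$ and on the law of $s$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$. We always take $k\le d$ and $0<\epsilon\le1/3$, and $T_k$ is a best rank-$k$ approximation of $T$.

\begin{theorem}[Circulant Covariance Estimation]\label{thm:upper}
Let $r\ge3$ be active and let $Ck^{1/r}\log^2(d/\epsilon)\le m\le\sqrt k$. For any circulant instance of \eqref{eq:model}, Algorithm~\ref{alg} reads a fixed random set of at most $m$ entries from $n=\tilde O((k/\epsilon m)^r)$ samples and runs in time $O(nd\log d)$. With probability at least $2/3$, its output satisfies
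\[
\norm{T-\tilde T}_F\le\epsilon\Big(\norm{T}_F+\frac{\tr\Sigma}{\sqrt k}\Big)+2\norm{T-T_k}_F .
\]
In particular, the error is $O(\epsilon)\norm{T}_F$ if $T$ has rank at most $k$ and $\sigma^2=O(t_0)$.
\end{theorem}

Our main result is that neither a different estimator nor a different array improves on this. The lower bound even allows arbitrary linear combinations of the coordinates. An \emph{$m$-sketch estimator} chooses one matrix $\Phi\in\C^{m\times d}$ in advance, possibly at random, and sees $\Phi x$ for each sample $x$.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Fix $\sigma>0$ and integers $2\le r'<r$ with no active order strictly between them. There are $c,\epsilon_0>0$, depending also on $\sigma$, with the following property. Let $\epsilon\le\epsilon_0$ and $m^{r'}\log(k/\epsilon)\le ck$. Suppose an $m$-sketch estimator achieves $\norm{T-\tilde T}_F\le\epsilon\norm{T}_F$ with probability $2/3$ on every circulant instance of rank at most $k$ with $t_0\in[1/2,1]$. Then
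\[
n\ge c\,(k/\epsilon m)^r .
\]
The same holds with the spectral norm in place of the Frobenius norm.
\end{theorem}

To see the resulting trade-off, let $m=k^\alpha$, where $0<\alpha<1/2$ and $1/\alpha$ is not an active order. Let $\epsilon\le\epsilon_0$ and $\log(d/\epsilon)=k^{o(1)}$. On the class in Theorem~\ref{thm:lower}, the optimal number of samples is then
\[
\tilde\Theta\big((k/\epsilon m)^r\big),\qquad r=\text{the least active order above }1/\alpha,
\]
whenever such an order exists. For random phases the active orders are the even ones (see Corollary~\ref{cor:polylog}). For small constant $\epsilon$, and up to logarithms, the first steps are as follows.

\begin{center}
\begin{tabular}{c|c|c}
entries & optimal number of samples & range as $m$ decreases\\ \hline
$k^{1/4}\ll m\ll k^{1/2}$ & $(k/m)^4$ & $k^2$ to $k^3$\\
$k^{1/6}\ll m\ll k^{1/4}$ & $(k/m)^6$ & $k^{9/2}$ to $k^5$\\
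$k^{1/8}\ll m\ll k^{1/6}$ & $(k/m)^8$ & $k^{20/3}$ to $k^7$
\end{tabular}
\end{center}

So a polylogarithmic reduction in sensors can cost a polynomial factor in samples. For every non-Gaussian sub-Gaussian law and every $\alpha>0$, polynomially many samples suffice with $\tilde O(k^\alpha)$ entries. For Gaussian sources, Theorem~\ref{thm:lower} applies with $r'=2$ and every $r$, so no bound polynomial in $k/\epsilon$ holds when $\alpha<1/2$. Taking $r'=r-1$ gives the same conclusion for every law when $m=k^{o(1)}$.

Off the grid, the answer depends on whether unresolved sources can have different powers.

\begin{theorem}[Off-Grid Estimation]\label{thm:off}
Let $r=2q\ge4$ and $\kappa_{r,q}\ne0$. Fix $\epsilon$, and allow constants to depend on it. Suppose there are at most $k$ sources, $\sigma^2\le t_0$, and one of the following holds:
\begin{enumerate}
\item All sources have the same known power. The frequencies are arbitrary.
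\item The frequencies are at least $C/d$ apart modulo $1$. The powers are arbitrary.
\end{enumerate}
If $Ck^{1/r}\log(2d)\le m\le k^{2/r}$, then $m$ fixed random entries of $\tilde O((k/m)^r)$ samples suffice to achieve $\norm{T-\tilde T}_2\le\epsilon\norm{T}_2$ with probability at least $2/3$.
\end{theorem}

For a rotation-invariant law, every active order $r\ge 3$ satisfies the cumulant hypothesis. The hard instances of Theorem~\ref{thm:lower} have equal powers when $\epsilon=\epsilon_0$. Hence, for small $\epsilon$, case 1 is optimal up to logarithms wherever both theorems apply.

\begin{theorem}[Unresolved Sources Restore the Barrier]\label{thm:cluster}
Fix any source law, any $\sigma>0$ and any $r\ge3$. There are $c,\epsilon>0$ such that the following holds when $m^2\log(2k)\le ck$. Suppose an $m$-sketch estimator has relative error $\epsilon$, in either norm and with probability $2/3$, on all instances with at most $k$ sources and $t_0\in[1/2,1]$. Then $n\ge c(k/m)^r$.
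\end{theorem}

Model \eqref{eq:model} is narrower than the class of distributions in \cite{llmm}, and the Gaussian case shows that some restriction is necessary. Our lower bounds require $\sigma>0$. We do not determine the behavior inside the polylogarithmic windows around the jumps.

\paragraph{Products of Random Beamformers.}
We steer $r$ independent random subarrays of size $b$ to the same frequency and estimate the joint cumulant of their outputs. Their sidelobes multiply, so $k$ comparable sources interfere at relative level $\sqrt{k/b^r}$. We remove the interference by subtracting a current estimate and taking medians, as in the sparse Fourier transform of \cite{nsw}. Sums of random sets have been used as Fourier sampling patterns in \cite{hrs,cm}. The cumulant estimator is Good's \cite{good}.

\paragraph{Interpolation of Cumulants.}
There are only $O(m^{r'})$ low-order cumulants, so exponentially many instances nearly share them. Pigeonhole moment matching of this kind appears in \cite{rv}. The difficulty is to bound the divergence between two such instances sharply. The signal has squared norm of order $m$ in units of the noise variance, so a direct expansion around the noise loses a factor exponential in $m$.

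Instead we give each source a small share of the noise. This lets us join two instances by a path of probability distributions along which the cumulants move linearly. Up to a negligible remainder, the score along the path is a conditional expectation of one explicit polynomial of the remaining noise. Jensen's inequality then bounds it with no loss in the dimension.

\section{Higher-Order Random Rulers}\label{sec:rulers}

Fix $r\ge3$ and $a$ with $\kappa=\kappa_{r,a}\ne0$. Put $u_\ell=c_\ell^{\,a}\,\bar c_\ell^{\,r-a}$, so that $|u_\ell|=p_\ell^{r/2}$.

\begin{definition}[Random Ruler of Order $r$]
A random ruler of order $r$ and width $b$ consists of independent lists $A=(A_1,\dots,A_r)$, each holding $b$ independent uniform elements of $\{0,\dots,d-1\}$. For $i\le a$ set
\[
y_i(f)=\frac1b\sum_{j\in A_i}x_j\,e(-fj),\qquad \beta_i(g)=\frac1b\sum_{j\in A_i}e(gj).
\]
For $i>a$, define $y_i$ and $\beta_i$ as the complex conjugates of these expressions. The \emph{pattern} of the ruler is $B=\prod_{i=1}^r\beta_i$.
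\end{definition}

Given $r$ independent samples, let $y_i^{(t)}$ be the value of $y_i$ on the $t$-th of them, and set
\[
Z(f)=\frac1{r\kappa}\prod_{i=1}^r\Big(\sum_{t=1}^r e(t/r)\,y_i^{(t)}(f)\Big).
\]
We write $\bar Z$ for the average of $N$ copies of $Z$, computed with one ruler from $rN$ samples.

\begin{lemma}\label{lem:Z}
Let $\Gamma=C_0r^3\norm{s}_{L^{2r}}^2|\kappa|^{-2/r}$, for a suitable absolute constant $C_0$. For every $f$,
\[
\E[Z(f)\mid A]=\sum_\ell u_\ell B(f_\ell-f),\qquad
\E|Z(f)|^2\le\Gamma^r\Big(\frac{t_0+\sigma^2}{b}+\frac{v(f)^*\Sigma v(f)}{d^2}\Big)^r .
\]
\end{lemma}

\begin{proof}
Condition on $A$ and put $Y_i=\sum_te(t/r)y_i^{(t)}(f)$. Cumulants are multilinear and add over independent summands. So the joint cumulant of any $j$ of the $Y_i$ is $\sum_te(tj/r)$ times that of the corresponding $y_i$. This factor is $0$ for $1\le j<r$ and is $r$ for $j=r$. The moment-cumulant formula now shows that $\E\prod_iY_i$ is $r$ times the joint cumulant of $y_1,\dots,y_r$. The noise contributes nothing to that cumulant because $r\ge3$, and source $\ell$ contributes $\kappa u_\ell B(f_\ell-f)$. This proves the first claim.

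Each $y_i$ is a linear combination of independent centered variables. Symmetrization and the inequalities of Khintchine and Minkowski give $\norm{y_i}_{L^{2r}}^2\le C_0r\norm{s}_{L^{2r}}^2\norm{y_i}_{L^2}^2$. Also $\norm{Y_i}_{L^{2r}}\le r\norm{y_i}_{L^{2r}}$. By H\"older's inequality,
\[
\E[|Z|^2\mid A]\le\Gamma^r\prod_{i=1}^r\E[|y_i|^2\mid A_i].
\]
The factors are independent. Separating equal and unequal list positions shows that each has mean $(t_0+\sigma^2)/b+(1-1/b)\,v(f)^*\Sigma v(f)/d^2$.
\end{proof}

Let $\mathcal G=\{0,1/d,\dots,(d-1)/d\}$, with arithmetic modulo $1$.

\begin{lemma}\label{lem:side}
We have $B(0)=1$. For every fixed $w\in\C^{\mathcal G}$ and $f\in\mathcal G$,
\[
\E\Big|\sum_{g\ne f}w_gB(g-f)\Big|^2\le b^{-r}\norm{w}_2^2 .
\]
\end{lemma}

\begin{proof}
For nonzero $g,g'\in\mathcal G$, orthogonality of characters gives $\E\beta_i(g)\overline{\beta_i(g')}=b^{-1}\mathbf 1_{g=g'}$. Multiply over the $r$ independent lists and expand the square.
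\end{proof}

\section{Analysis for Circulant Covariance}\label{sec:circ}

In this section $p$ and $u$ are vectors indexed by $\mathcal G$, with zeros at unused frequencies. The eigenvalues of $T$ are the numbers $dp_f$. Let $H_k$ keep the $k$ entries of a vector that are largest in modulus and set the others to zero. The median of complex numbers is taken separately in the real and imaginary parts.

\begin{algorithm}[h]
\caption{Covariance estimation via higher-order random rulers}\label{alg}
{\bf input}: $SR$ independent rulers of order $r$ and width $b$, drawn in advance. The entries of $rNSR$ samples on the union of these rulers.\\
{\bf output}: a positive semidefinite circulant $\tilde T$ of rank at most $k$.
\begin{algorithmic}[1]
\State $\hat u:=0$.
\For{$S$ stages}
\For{$i=1,\dots,R$}
\State Take an unused ruler and $rN$ unused samples. Compute $B$ and $\bar Z$ on $\mathcal G$.
\State $w^{(i)}_f:=\hat u_f+\bar Z(f)-\sum_g\hat u_gB(g-f)$ for all $f\in\mathcal G$.
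\EndFor
\State $w:=$ the coordinatewise median of $w^{(1)},\dots,w^{(R)}$, and $\hat u:=H_{2k}(w)$.
\EndFor
\State $\tilde p:=H_k(|w|^{2/r})$, with the power taken entrywise.
\State \Return $\tilde T=\sum_f\tilde p_f\,v(f)v(f)^*$.
\end{algorithmic}
\end{algorithm}

We use the standard thresholding bound
\begin{equation}\label{eq:thr}
\norm{u-H_k(w)}_2\le\norm{u-H_k(u)}_2+3\sqrt k\,\norm{w-u}_\infty .
\end{equation}
Indeed, the selected coordinates contribute at most $\sqrt k\norm{w-u}_\infty$. Each top-$k$ coordinate of $u$ that is missed can be paired with a distinct coordinate selected in its place, and it exceeds that coordinate of $u$ in modulus by at most $2\norm{w-u}_\infty$.

\begin{lemma}\label{lem:alg}
Let $20k^{1/r}\le b\le\sqrt k$, and put
\[
S=\lceil\log_3(6\sqrt k/\epsilon)\rceil,\qquad R=\lceil8\ln(3dS)\rceil,\qquad
N=\big\lceil36\,(12\Gamma k/\epsilon b)^r\big\rceil .
\]
Then Algorithm~\ref{alg} meets the error bound of Theorem~\ref{thm:upper} with probability at least $2/3$.
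\end{lemma}

\begin{proof}
Let $\Lambda=\norm p_2+(t_0+\sigma^2)/\sqrt k$ and $\tau=\norm{p-H_k(p)}_2$. After division by $d$, the desired bound reads $\norm{p-\tilde p}_2\le\epsilon\Lambda+2\tau$.

For $f\in\mathcal G$ we have $v(f)^*\Sigma v(f)/d^2=p_f+\sigma^2/d$. Since $b\le\sqrt k$, Lemma~\ref{lem:Z} bounds the mean squared sampling error of $\bar Z(f)$ by
\[
\nu^2:=N^{-1}(2\Gamma\sqrt k\,\Lambda/b)^r .
\]
The rulers and samples of a stage are independent of the current $\hat u$. Conditionally on $\hat u$, Lemmas~\ref{lem:Z} and~\ref{lem:side} therefore give
\[
\E|w^{(i)}_f-u_f|^2\le b^{-r}\norm{u-\hat u}_2^2+\nu^2 .
\]
Each repetition has error at most twice the square root of this bound with probability at least $3/4$. By Hoeffding's inequality, more than half of the repetitions do so except with probability $e^{-R/8}$. A union bound shows that, with probability at least $2/3$, every stage satisfies
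\[
\norm{w-u}_\infty\le3b^{-r/2}\norm{u-\hat u}_2+3\nu,
\]
where $\hat u$ is the estimate at the start of the stage. Assume this event.

Let $\delta_t$ be the value of $\norm{w-u}_\infty$ in stage $t$, and let $\delta_0=\norm u_2$. Put $\tau_u=\norm{u-H_{2k}(u)}_2$ and $\zeta=15\sqrt k\,b^{-r/2}$. The lower bound on $b$ gives $\zeta^{2/r}\le1/3$, and hence $\zeta\le1/2$. By \eqref{eq:thr},
\[
\delta_{t+1}\le\zeta\delta_t+\frac{\zeta\tau_u}{5\sqrt k}+3\nu,
\qquad\text{so}\qquad
\delta_S\le\zeta^S\norm u_2+\frac{\zeta\tau_u}{\sqrt k}+6\nu .
\]
Every entry of $p$ outside its top $2k$ is at most $\tau/\sqrt k$. Thus $\tau_u^2\le(\tau/\sqrt k)^{r-2}\tau^2=k(\tau/\sqrt k)^r$. Also $\norm u_2^{2/r}\le\norm p_2$. Since $t\mapsto t^{2/r}$ is increasing and subadditive,
\[
\big\||w|^{2/r}-p\big\|_\infty\le\delta_S^{2/r}
\le3^{-S}\norm p_2+\frac{\tau}{3\sqrt k}+(6\nu)^{2/r}
\le\frac{\epsilon\Lambda+\tau}{3\sqrt k}.
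\]
One more application of \eqref{eq:thr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $SR=O(\log^2(d/\epsilon))$. Apply Lemma~\ref{lem:alg} with $b=\lfloor m/(rSR)\rfloor$. The rulers contain at most $m$ entries in total, and
\[
n=rNSR=O\big((k/\epsilon m)^r\log^{2r+2}(d/\epsilon)\big).
\]
All beamformers and convolutions are computed by fast Fourier transforms.
\end{proof}

The constants in Lemma~\ref{lem:alg} are explicit, so $r$ may grow with $k$.

\begin{corollary}\label{cor:polylog}
Let $s$ be uniform on the unit circle. Then the active orders are exactly the even ones. For circulant instances and $k\ge900$, the error bound of Theorem~\ref{thm:upper} can be met with $O(\log^3(d/\epsilon))$ entries and $(k/\epsilon)^{O(\log k)}$ samples, where the constants are absolute.
\end{corollary}

\begin{proof}
Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_0$. Its product formula gives
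\[
\E\exp(\xi s+\eta\bar s)=\sum_{i\ge0}\frac{(\xi\eta)^i}{i!^2}=\prod_{i\ge1}\big(1+4\xi\eta/j_i^2\big).
\]
The logarithm is a series in $\xi\eta$ in which every nonconstant coefficient is nonzero. So $\kappa_{2q,q}\ne0$ for all $q\ge1$, and all other cumulants vanish. The moments are integers, so the cumulants are integers too, and $\Gamma\le C_0r^3$. Apply Lemma~\ref{lem:alg} with $r=2\lceil\log_2k\rceil$ and $b=30$.
\end{proof}

\section{Analysis for Off-Grid Frequencies}\label{sec:off}

Now let $r=2q\ge4$ and $a=q$, so that $u_\ell=p_\ell^q$. Let $F$ be the matrix with columns $v(f_\ell)$, and put
\[
U=F\diag(u)F^*,\qquad h=\norm F_2^2/d\in[1,k],\qquad p_*=\max_\ell p_\ell .
\]
We first estimate $U$, with no assumption on gaps or powers.

\begin{lemma}\label{lem:U}
Fix $\eta>0$ and allow constants to depend on it. Suppose there are at most $k$ sources, $\sigma^2\le t_0$, and $Ck^{1/r}\le b\le k^{2/r}$. Using $O(\log d)$ rulers of width $b$ and $N=O((k/b)^r)$, one can compute a Hermitian $\tilde U$ such that $\norm{\tilde U-U}_2\le\eta\,dh\,p_*^q$ with probability at least $2/3$.
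\end{lemma}

\begin{proof}
Let $D(g)=d^{-1}\sum_{j=0}^{d-1}e(gj)$. By Lemma~\ref{lem:Z}, the mean of $\bar Z(f)$ is
\[
G(f)=\sum_\ell u_\ell|D(f_\ell-f)|^r .
\]

\emph{Variance.} The conditional mean $\E[Z(f)\mid A]$ is the average, over $(j_1,\dots,j_r)\in A_1\times\dots\times A_r$, of
\[
X=\sum_\ell u_\ell\, e\big((f_\ell-f)(j_1+\dots+j_q-j_{q+1}-\dots-j_r)\big).
\]
Consider two terms that use the same list position exactly in the coordinates $I\subseteq\{1,\dots,r\}$. At most a fraction $b^{-|I|}$ of all pairs have this form. Their covariance is zero if $I$ is empty, and otherwise it is at most $\E|\E[X\mid j_I]|^2$. Averaging over one coordinate in $I$ and using the definition of $h$ gives
\[
\E\big|\E[X\mid j_I]\big|^2\le h\,p_*^r\sum_\ell|D(f_\ell-f)|^{2(r-|I|)} .
\]
The sum is at most $k$ if $|I|=r$. Otherwise it is at most $\norm{F^*v(f)}_2^2/d^2\le h$. Adding the sampling variance from Lemma~\ref{lem:Z}, we obtain
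\[
\Var\bar Z(f)\le p_*^r\Big(\frac{hk}{b^r}+\frac{2^rh^2}{b}+\frac{\Gamma^r(h+3k/b)^r}{N}\Big).
\]
Since $h^{r-2}\le k^{r-2}\le(k/b)^r$, the constants can be chosen to make this an arbitrarily small multiple of $h^2p_*^r$. Let $\mathcal G'$ be the set of multiples of $1/(rd)$ in $[0,1)$. Medians of real parts over $O(\log d)$ repetitions give a real function $\hat G$ such that, with probability at least $2/3$,
\[
|\hat G-G|\le\eta'hp_*^q\quad\text{on }\mathcal G'.
\]
Here $\eta'>0$ is a constant of our choice.

\emph{Deconvolution.} Write $|D(g)|^r=\sum_j\chi_je(gj)$. The sequence $\chi$ is the $q$-fold convolution of the triangular distribution $(d-|j|)_+/d^2$. It is supported on $|j|\le q(d-1)$, so there is no aliasing in the identity
\[
\frac1{rd}\sum_{f\in\mathcal G'}G(f)v(f)v(f)^*=(\chi_{i-j}U_{ij})_{i,j}.
\]
Define $\tilde U$ by substituting $\hat G$ for $G$ and dividing entry $(i,j)$ by $\chi_{i-j}$. Before this division the error has spectral norm at most $\eta'hp_*^q$, because $(rd)^{-1}\sum_{f\in\mathcal G'}v(f)v(f)^*=I$. It remains to show that the division increases spectral norms by a factor $O(d)$.

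The sequence $\chi$ is even and $d^{-2}$-Lipschitz, as the triangular distribution is. Moreover $\chi_j\ge c/d$ for $0\le j<d$. Indeed, a sum of $q-1$ triangular variables lies in $[d/4,3d/4]$ with probability bounded below, and the last variable then takes the required value with probability at least $1/(4d)$.

Extend $1/\chi_j$ from $|j|<d$ with period $L=2d-1$. This sequence has size $O(d)$ and increments $O(1)$. Write it as $\sum_{t=0}^{L-1}\alpha_te(tj/L)$. Then $|\alpha_0|=O(d)$, and Cauchy--Schwarz and Parseval give
\[
\sum_{t\ne0}|\alpha_t|\le\Big(\sum_t|\alpha_t|^2|e(t/L)-1|^2\Big)^{1/2}\Big(\sum_{t\ne0}|e(t/L)-1|^{-2}\Big)^{1/2}=O(d).
\]
Entrywise multiplication by $e(t(i-j)/L)$ is a unitary conjugation. So the division costs a factor of at most $\sum_t|\alpha_t|=O(d)$, and a small enough $\eta'$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Apply Lemma~\ref{lem:U} with $b=\Theta(m/\log d)$. In case 1, $U=p_*^{q-1}T$ and $\norm T_2=dhp_*$. Take $\eta=\epsilon$ and $\tilde T=\tilde U/p_*^{q-1}$.

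In case 2, let the frequencies be $\Delta/d$ apart, with $\Delta\ge2$. The Montgomery--Vaughan inequality \cite{mv} gives $\norm{F^*F/d-I}_2\le1/\Delta$. So $h\le2$, and the polar factor $Q$ of $F$ has orthonormal columns and satisfies $\norm{F/\sqrt d-Q}_2\le1/\Delta$. With $M=Q\diag(p)Q^*$, it follows that
\[
\norm{T/d-M}_2\le3p_*/\Delta,\qquad\norm{U/d-M^q}_2\le3p_*^q/\Delta .
\]
Since $U\succeq0$, the positive part $\tilde U_+$ satisfies $\norm{\tilde U_+-U}_2\le2\norm{\tilde U-U}_2$. Output $\tilde T=d(\tilde U_+/d)^{1/q}$. For positive semidefinite matrices, $\norm{X^{1/q}-Y^{1/q}}_2\le\norm{X-Y}_2^{1/q}$ \cite[Theorem X.1.1]{bhatia}. Hence
\[
\norm{\tilde T-T}_2\le dp_*\big((4\eta+3/\Delta)^{1/q}+3/\Delta\big).
\]
As $dp_*\le\norm T_2$, it suffices to take $\eta$ and $1/\Delta$ to be small multiples of $\epsilon^q$.
\end{proof}

\section{Lower Bounds for Fixed Sketches}\label{sec:lower}

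Both lower bounds follow from one statement about learning which of two laws each source follows. Fix laws $\tau_0,\tau_1$ on $\R^2$ with all moments finite. Fix integers $2\le r'<r$ such that the cumulants of $\tau_0$ and $\tau_1$ agree in every order strictly between $r'$ and $r$. Given matrices $W_1,\dots,W_K\in\R^{M\times2}$ and $\theta\in\{0,1\}^K$, let $P_\theta$ be the density of
\[
z+\sum_{\ell=1}^KW_\ell s_\ell,\qquad z\sim\mathcal N(0,2I_M),\quad s_\ell\sim\tau_{\theta_\ell},
\]
where all the variables are independent.

\begin{lemma}\label{lem:key}
There is $c_1>0$, depending only on $\tau_0,\tau_1$ and $r$, with the following property. Suppose that
\[
\max_\ell\norm{W_\ell}_2^2\le\rho\le K^{-1/2},\qquad
\sum_\ell W_\ell W_\ell^\top\preceq c_1I,\qquad
(M+1)^{r'}\log(2K/\rho)\le c_1K .
\]
Let $\theta$ be uniform and let $n\le c_1\rho^{-r}$. Then any estimate of $\theta$ from $n$ samples of $P_\theta$ is within Hamming distance $K/10$ of $\theta$ with probability at most $1/10$.
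\end{lemma}

Put $J=2r+3$. In the next three subsections, constants $C$ depend only on $\tau_0,\tau_1$ and $r$. In particular, they do not depend on $M$, $K$, $\rho$ or $c_1$.

\subsection{Interpolating One Source}

Linear interpolation of cumulants need not produce a probability distribution. We show that it does after Gaussian smoothing. The device of correcting moments by a polynomial on a compact set is borrowed from \cite{dks}.

\begin{lemma}\label{lem:path}
There are $V>0$ and probability measures $\nu_t$ on $\R^2$, for $0\le t\le1$, such that:
\begin{enumerate}
\item $\nu_i=\tau_i*\mathcal N(0,VI)$ for $i=0,1$.
\item The cumulants of $\nu_t$ of order at most $J$ are affine functions of $t$.
\item $\nu_t$ is a polynomial in $t$ whose coefficients are signed measures with finite absolute moments of all orders.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_i^\delta$ be the law of $g+\delta s_i$, where $g\sim\mathcal N(0,I_2)$ and $s_i\sim\tau_i$ are independent. Mix the cumulants of $\mu_0^\delta$ and $\mu_1^\delta$ with weights $1-t$ and $t$. For a multi-index $|\alpha|\le J$, let $m_\alpha(t,\delta)$ be the value that the moment-cumulant formula assigns to the moment $\alpha$. Put
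\[
e_\alpha(t,\delta)=m_\alpha(t,\delta)-(1-t)m_\alpha(0,\delta)-t\,m_\alpha(1,\delta).
\]
This is a polynomial in $(t,\delta)$. It vanishes when $t\in\{0,1\}$, when $\delta=0$, and when $\alpha=0$.

The monomials of degree at most $J$ have an invertible Gram matrix on the unit disc. So there are bounded functions $b_\alpha$, supported on the disc, with $\int b_\alpha(\xi)\xi^{\alpha'}d\xi=\mathbf 1_{\alpha=\alpha'}$ for $|\alpha|,|\alpha'|\le J$. The measure
\[
(1-t)\mu_0^\delta+t\mu_1^\delta+\sum_{|\alpha|\le J}e_\alpha(t,\delta)\,b_\alpha(\xi)\,d\xi
\]
has mass one and moments $m_\alpha(t,\delta)$. As $\delta\to0$, the last term tends to zero uniformly in $t$ and $\xi$, while the densities of $\mu_0^\delta$ and $\mu_1^\delta$ stay bounded below on the disc. So for some fixed $\delta>0$ the measure is nonnegative for all $t\in[0,1]$. Dilate it by $1/\delta$ and take $V=\delta^{-2}$.
\end{proof}

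Writing $\kappa_\alpha$ for real cumulants, define
\[
\Psi(\zeta)=\sum_{1\le|\alpha|\le J}\big(\kappa_\alpha(\tau_1)-\kappa_\alpha(\tau_0)\big)\frac{\zeta^\alpha}{\alpha!}.
\]
Through degree $J$, the formal moment generating series of $\nu_t$ equals that of $\nu_0$ times $\exp(t\Psi)$. Differentiate in $t$, use $\Psi(\partial_\xi)\exp(\zeta\cdot\xi)=\Psi(\zeta)\exp(\zeta\cdot\xi)$, and compare coefficients. This gives
\begin{equation}\label{eq:gen}
\int G\,d\dot\nu_t=\int\Psi(\partial)G\,d\nu_t\qquad\text{for every polynomial $G$ of degree at most $J$.}
\end{equation}

\subsection{Comparing Two Instances}

Let $\gamma$ be the standard Gaussian density on $\R^M$. We use two standard facts, which hold in every dimension \cite[Chapters 3 and 5]{janson}.
\begin{itemize}
\item The derivative of $\gamma$ along $j$ vectors of norm at most one equals $H\gamma$, where $H$ is a polynomial of degree at most $j$ and $\norm H_{L^2(\gamma)}^2\le j!$.
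\item Every polynomial $H$ of degree at most $J$ satisfies $\norm H_{L^6(\gamma)}\le5^{J/2}\norm H_{L^2(\gamma)}$.
\end{itemize}
Define polynomials $h_\ell$ by $h_\ell\gamma=\Psi(-W_\ell^\top\nabla)\gamma$. For positive densities $P,Q$ and even $p$, put
\[
\Delta_p(Q,P)=\int\frac{(Q-P)^p}{(Q+P)^{p-1}}\le2 .
\]

\begin{lemma}\label{lem:compare}
Suppose $\max_\ell\norm{W_\ell}_2^2\le\rho\le K^{-1/2}$ and $V\sum_\ell W_\ell W_\ell^\top\preceq I$. For $\theta,\theta'\in\{0,1\}^K$, let $h=\sum_\ell(\theta'_\ell-\theta_\ell)h_\ell$. Then, for $p\in\{2,6\}$,
\[
\Delta_p(P_{\theta'},P_\theta)\le C\big(\norm h_{L^2(\gamma)}^p+\rho^r\big).
\]
\end{lemma}

\begin{proof}
\emph{The path.} Put $t_\ell=(1-t)\theta_\ell+t\theta'_\ell$. Take independent variables
\[
\xi_\ell\sim\nu_{t_\ell},\qquad z'\sim\mathcal N(0,I),\qquad
z''\sim\mathcal N\Big(0,\,I-V\sum_\ell W_\ell W_\ell^\top\Big).
\]
Let $X_t=z''+\sum_\ell W_\ell\xi_\ell$, and let $Q_t(y)=\E\gamma(y-X_t)$ be the density of $z'+X_t$. Then $Q_0=P_\theta$ and $Q_1=P_{\theta'}$. For each $y$, the value $Q_t(y)$ is positive and is a polynomial in $t$.

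\emph{One source.} Define $R_{\ell,t}$ by
\begin{equation}\label{eq:one}
\int\gamma(y-W_\ell\xi)\,\dot\nu_t(d\xi)=\int(h_\ell\gamma)(y-W_\ell\xi)\,\nu_t(d\xi)+R_{\ell,t}(y).
\end{equation}
Let $G_y(\xi)=\gamma(y-W_\ell\xi)$, so that the integrand on the right is $\Psi(\partial)G_y$. Let $\tilde G_y$ be $G_y$ minus its Taylor polynomial of degree $J$ at $\xi=0$. By \eqref{eq:gen},
\[
R_{\ell,t}(y)=\int\tilde G_y\,d\dot\nu_t-\int\Psi(\partial)\tilde G_y\,d\nu_t .
\]
For $|\alpha|\le J$, Taylor's theorem gives
\[
|\partial^\alpha\tilde G_y(\xi)|\le C(1+|\xi|)^{J+1}\int_0^1\sum_{|\alpha'|=J+1}|\partial^{\alpha'}G_y(u\xi)|\,du .
\]
By the first Gaussian fact, each derivative on the right has integral at most $C\rho^{(J+1)/2}=C\rho^{r+2}$ over $y$. The absolute moments of $\nu_t$ and $\dot\nu_t$ of order at most $J+1$ are bounded uniformly in $t$. Hence $\int|R_{\ell,t}|\le C\rho^{r+2}$.

\emph{All sources.} Differentiate $Q_t$ by the product rule. The term for source $\ell$ is $\theta'_\ell-\theta_\ell$ times the left side of \eqref{eq:one} at time $t_\ell$, convolved with the law of $X_t-W_\ell\xi_\ell$. Summing over $\ell$,
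\[
\dot Q_t(y)=\E(h\gamma)(y-X_t)+E_t(y),\qquad\int|E_t|\le CK\rho^{r+2}\le C\rho^r=:\eta .
\]
The main term equals $Q_t(y)H_t(y)$, where
\[
H_t(y)=\E[h(z')\mid z'+X_t=y].
\]
Jensen's inequality gives $\norm{H_t}_{L^p(Q_t)}\le\norm h_{L^p(\gamma)}$.

\emph{Integration along the path.} Let $\Omega_t=(Q_t-Q_0)/(Q_t+Q_0)\in[-1,1]$. The integrand of $\Delta_p(Q_t,Q_0)$ has time derivative $(p\Omega_t^{p-1}-(p-1)\Omega_t^p)\dot Q_t$. Its modulus is at most
\[
2p\big(|\Omega_t|^{p-1}|H_t|Q_t+|E_t|\big).
\]
Let $\Delta^*=\sup_t\Delta_p(Q_t,Q_0)$, and note that $\int|\Omega_t|^pQ_t\le\Delta^*$. Integrating over $t$ and $y$ and using H\"older's inequality gives
\[
\Delta^*\le2p\,\norm h_{L^p(\gamma)}(\Delta^*)^{1-1/p}+2p\,\eta .
\]
Therefore $\Delta^*\le(4p\norm h_{L^p(\gamma)})^p+4p\eta$. The second Gaussian fact completes the proof.
\end{proof}

\subsection{Counting Indistinguishable Instances}

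\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $c_1\le1/V$, so that Lemma~\ref{lem:compare} applies. Norms of polynomials are taken in $L^2(\gamma)$. The polynomial $\Psi$ has no terms of degree strictly between $r'$ and $r$. Splitting it accordingly gives $h_\ell=h_\ell^{\rm lo}+h_\ell^{\rm hi}$, where
\[
\deg h_\ell^{\rm lo}\le r',\qquad\norm{h_\ell^{\rm lo}}\le C,\qquad\norm{h_\ell^{\rm hi}}\le C\rho^{r/2}.
\]

\emph{Cells.} The sums $\sum_\ell\theta_\ell h_\ell^{\rm lo}$ lie in a ball of radius $CK$ in a Euclidean space of dimension $D\le(M+1)^{r'}$. Partition this ball into at most $(CK\rho^{-r/2})^D$ sets of diameter at most $\rho^{r/2}$. This divides $\{0,1\}^K$ into \emph{cells}. If $c_1$ is small, there are at most $2^{K/10}$ of them.

For uniform $\theta$,
\[
\E\Big\|\sum_\ell(\theta_\ell-\tfrac12)h_\ell^{\rm hi}\Big\|^2=\frac14\sum_\ell\norm{h_\ell^{\rm hi}}^2\le CK\rho^r .
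\]
Call $\theta$ \emph{typical} if the squared norm is at most $100$ times this bound. At least $99\%$ of all $\theta$ are typical. Two typical members $\theta,\theta'$ of one cell have $\norm h^2\le CK\rho^r$. Since $K^3\rho^{2r}\le(K\rho^2)^3\le1$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:close}
\Delta_2(P_{\theta'},P_\theta)\le CK\rho^r,\qquad\Delta_6(P_{\theta'},P_\theta)\le C\rho^r .
\end{equation}

\emph{Change of measure.} In each cell that contains a typical element, fix one such element $\theta^*$. Let $\theta$ be typical and in the same cell. Write $P=P_\theta$, $P_*=P_{\theta^*}$ and $\mathcal A=\{P\le2P_*\}$. Outside $\mathcal A$ we have $(P-P_*)/(P+P_*)>1/3$, so $P(\mathcal A^c)\le3^6\Delta_6(P,P_*)$. Also
\[
\int_{\mathcal A}\frac{P^2}{P_*}=\int_{\mathcal A}\frac{(P-P_*)^2}{P_*}+\int_{\mathcal A}(2P-P_*)\le3\Delta_2(P,P_*)+1 .
\]
Here we used $P+P_*\le3P_*$ on $\mathcal A$ and $2P-P_*>0$ outside it.

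By conditioning on its randomness, we may assume that the estimator is deterministic. Let $\mathcal E_\theta$ be the event that its output is within distance $K/10$ of $\theta$. Split according to whether all $n$ samples lie in $\mathcal A$. Cauchy--Schwarz, \eqref{eq:close} and $n\rho^r\le c_1$ give
\[
P_\theta^{\otimes n}(\mathcal E_\theta)\le Cc_1+\exp(Cc_1K)\sqrt{P_{\theta^*}^{\otimes n}(\mathcal E_\theta)} .
\]
A Hamming ball of radius $K/10$ has at most $2^{K/2}$ points. So $\sum_\theta P_{\theta^*}^{\otimes n}(\mathcal E_\theta)\le2^{K/2}$ for each fixed $\theta^*$. Sum over the cells and use concavity of the square root. The average success probability is at most
\[
0.01+Cc_1+\exp(Cc_1K)\big(2^{-K}\,2^{K/10}\,2^{K/2}\big)^{1/2}.
\]
The last hypothesis of the lemma forces $K\ge1/c_1$. So this expression is below $1/10$ when $c_1$ is small.
\end{proof}

\subsection{Reduction to Covariance Estimation}

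\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau_0$ be the point mass at zero and let $\tau_1$ be the law of $s$ on $\R^2$. Take $c_1$ from Lemma~\ref{lem:key}, and set
\[
\beta=\min\{1/2,\,c_1\sigma^2/8\},\qquad K_0=\lfloor\beta k\rfloor,\qquad
\epsilon_0=\sqrt{\beta/160},\qquad\lambda=\epsilon/\epsilon_0\le1 .
\]
The constant $c$ is chosen last. A small $c$ forces $k$ to be large and $m^2/k$ to be small. In particular, we may assume $K_0\ge\beta k/2$ and $800m^2\le K_0$.

\emph{The instances.} Draw $f_1,\dots,f_k$ uniformly from $\mathcal G$ without replacement, and reveal them to the estimator. For $\ell\le K_0$, draw an independent uniform bit $\theta_\ell$ and set $c_\ell=\theta_\ell\sqrt{\lambda/k}$. For $\ell>K_0$, set $c_\ell=1/\sqrt k$. Then $T$ has rank at most $k$, and
\[
t_0\in[1/2,1],\qquad\norm T_F\le d/\sqrt k,\qquad\norm T_2\le d/k .
\]
This distribution does not depend on $\Phi$, so it suffices to bound the success probability for each fixed $\Phi$. We may assume that $\Phi$ has $m$ orthonormal rows, since enlarging its row space only helps the estimator.

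\emph{The sketch.} Put $\phi_\ell=\Phi v(f_\ell)$. Then $\E\phi_\ell\phi_\ell^*=I_m$. Call an index $\ell\le K_0$ \emph{light} if $\norm{\phi_\ell}_2^2\le40m$. By Markov's inequality, the number $K$ of light indices is at least $K_0/2$ with probability at least $19/20$.

Let $Y$ be the sum of $\phi_\ell\phi_\ell^*$ over light $\ell$. We have $\E Y\preceq K_0I$. Sampling without replacement does not increase the variance of a sum, so $\E\norm{Y-\E Y}_F^2\le40m^2K_0$. Hence $Y\preceq2K_0I$ with probability at least $19/20$.

Condition on frequencies for which both events hold, and reveal the bits of the indices that are not light. Identify $\C^m$ with $\R^M$, where $M=2m$. Multiply the observations by $2/\sigma$, so that the noise becomes $\mathcal N(0,2I_M)$. For light $\ell$, let $W_\ell$ be the real matrix of the map $s\mapsto(2/\sigma)\sqrt{\lambda/k}\,\phi_\ell s$. Then
\[
\norm{W_\ell}_2^2\le\rho:=\frac{160\lambda m}{\sigma^2k},\qquad
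\sum_\ell W_\ell W_\ell^\top\preceq\frac{8\beta}{\sigma^2}I\preceq c_1I .
\]
The remaining hypotheses of Lemma~\ref{lem:key} follow from $K\ge\beta k/4$ and $m^{r'}\log(k/\epsilon)\le ck$, once $c$ is small. Each observation is a sample of $P_\theta$ plus independent sources of known distribution. An estimator in the setting of Lemma~\ref{lem:key} can simulate those sources.

\emph{Decoding.} Let $\tilde p_\ell=\operatorname{Re}\,v(f_\ell)^*\tilde Tv(f_\ell)/d^2$. Relative error $\epsilon$ in either norm implies $\sum_{\ell\le k}(\tilde p_\ell-p_\ell)^2\le\epsilon^2/k$. For light $\ell$, round $\tilde p_\ell$ to the nearer of $0$ and $\lambda/k$. The number of wrong bits is at most
\[
\frac{\epsilon^2/k}{(\lambda/2k)^2}=4\epsilon_0^2k\le K/10 .
\]
If $n\le c_1\rho^{-r}$, the estimator therefore succeeds with probability at most $1/20+1/20+1/10=1/5$. Hence $n>c_1\rho^{-r}\ge c(k/\epsilon m)^r$.
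\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $L=r-2$ and consider the map $g\mapsto(\sum_ig_i^j)_{j=2}^{r-1}$ on $\R^L$. At a point with distinct positive coordinates, its Jacobian is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By the inverse function theorem, there are positive vectors $g^{(0)},g^{(1)}$ of norm at most one whose power sums agree for $3\le j<r$ and differ for $j=2$.

Let $\tau_0$ and $\tau_1$ be the laws of $\sum_ig^{(0)}_is_i$ and $\sum_ig^{(1)}_is_i$. Their cumulants of order $j$ are those of $s$ multiplied by the $j$-th power sums. So Lemma~\ref{lem:key} applies with $r'=2$.

Repeat the preceding proof with $\lambda=1$, with $\beta$ reduced to at most $1/(4L)$, and with two changes. At each $f_\ell$ with $\ell\le K_0$, place $L$ sources with gains $g_i^{(\theta_\ell)}/\sqrt k$. Keep only $\lceil k/2\rceil$ of the other sources. There are then at most $k$ sources, and the bounds on $t_0$, on the norms of $T$ and on the $W_\ell$ still hold. The two possible total powers at $f_\ell$ differ by a fixed positive multiple of $1/k$. For a small constant $\epsilon$, relative error $2\epsilon$ therefore recovers all but $K/10$ bits. This happens with probability at most $1/5$ when $n\le c(k/m)^r$.

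The conclusion persists if the frequencies are required to be distinct. Because $\sigma>0$, the law of $n$ samples is continuous in total variation as a function of the frequencies, and $T$ is continuous as well. An estimator that has error $\epsilon$ with probability $2/3$ on all small perturbations of these instances would have error $2\epsilon$ with probability at least $1/2$ on the instances themselves.
\end{proof}

\end{document}
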